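# Oligopoly Competition for Mobile Data Plans: Rollover Is a Dominant Strategy under Independent Log-Concave Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data rollover increases usage and multiplies the surplus that a mobile network operator (MNO) creates for each subscriber. Wang, Gao, and Huang showed that a duopolist may still refuse it in order to soften price competition. In their model, a user's valuations of the two networks are proportional. We study any number of MNOs when a user's valuations are independent across networks. Each valuation has its own log-concave density, with the MNO's unit cost in the interior of the support. We prove that, after all rivals reprice, the elasticity of an MNO's profit with respect to its usage level is at least the fraction of its marginal subscribers who would leave the market. Hence the most flexible data mechanism is strictly dominant, and universal adoption is the only equilibrium outcome under simultaneous or sequential moves. No symmetry and no lower bound on valuation dispersion are needed. Universal adoption survives small perturbations of any such market. It fails in some jointly log-concave duopolies with an arbitrarily small positive correlation coefficient.

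## 1 Introduction

### 1.1 Background and Motivation

A mobile data plan usually combines a monthly fee, a data cap, and an overage charge. Under a **rollover** mechanism, unused data stays available in the next month. Subscribers then reach the cap less often and consume more.

A monopolist always gains from this change. Wang, Gao, and Huang [1] found that a duopolist may lose, because rollover can bring its plan closer to the rival's and trigger a price cut. They left oligopoly and sequential adoption for future work.

Their model gives each network one quality of service (QoS), common to all users. In practice, the best network for a user depends on where she lives and works. Rollover can provoke price cuts in that case too, and with three or more MNOs the cuts spread from rival to rival. This raises two questions.

**Question 1.** *When QoS is user-specific, can the rivals' price response outweigh the gain from time flexibility?*

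**Question 2.** *Which MNOs adopt rollover in such an oligopoly, and does the order of moves matter?*

### 1.2 Solutions and Contributions

We keep the plans, costs, and three stages of [1]. We replace its single valuation by independent log-concave valuations, one per network, each of which can fall above or below that network's unit cost (Assumption 1). Our results are as follows.

- *A profit bound for every such oligopoly.* An MNO's equilibrium profit strictly increases in its usage level. The elasticity is at least its exit ratio, defined in (7), and the bound is exact for a monopolist (Theorem 2).
- *Data mechanism equilibrium.* Under the same assumption, every MNO chooses its most flexible mechanism, for any finite menus and any fixed order of moves (Theorem 3).
- *Quality in general.* Under the same assumption, no firm gains by withholding a costless proportional improvement in quality (Corollary 1). The classical motive for vertical differentiation is therefore absent.
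- *The role of correlation.* Universal adoption is stable around each such market, but a small correlation coefficient alone does not guarantee it (Theorem 4).

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4–6 solve the stages backward. Section 7 treats correlation, and Section 8 concludes. The proofs are in the appendices.

## 2 Related Literature

Rollover has been studied for a monopolist [2] and for a duopoly with proportional valuations [1]. The reduction of a data mechanism to a usage level comes from these papers. Wang and Duan [3] analyze the timing of adoption with prices held fixed.

The refusal in [1] is an instance of the differentiation principle of Shaked and Sutton [4]. The idea that idiosyncratic tastes weaken the motive to differentiate goes back to de Palma et al. [5], who require sufficiently dispersed logit tastes.

Our demand model is that of Perloff and Salop [6], with asymmetric firms and an outside option. Caplin and Nalebuff [7] prove existence of a price equilibrium under log-concavity. The closest work is Quint [8], who obtains uniqueness and comparative statics for cost changes, or equivalently for *additive* shifts of valuations. Theorem 1 and the sign of the coefficients $a_{jk}$ below are essentially his, and we reprove them in the form we need.

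Rollover acts *multiplicatively*. It improves an MNO's position against different rivals by different amounts, so the argument for shifts does not apply. Johnson and Myatt [9] study changes in the shape of demand under monopoly and quantity competition. Ho [10] uses multiplicative utility with independent valuations, but lets firms choose allocations and prices at the same time, so rivals cannot react to a design choice.

| Literature | Valuations | Firms | Change studied | Rivals reprice |
|---|---|---|---|---|
| [1] | Proportional | 2 | Multiplicative | Yes |
| [8] | Independent | Any number | Additive | Yes |
| [10] | Independent (main model) | Any number | Multiplicative | No |
| This paper | Independent, log-concave | Any number | Multiplicative | Yes |

## 3 System Model

There are $N\ge1$ MNOs and a unit mass of users. The MNOs choose data mechanisms in Stage I and prices in Stage II. Each user picks at most one MNO in Stage III.

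### 3.1 Users' Payoffs

MNO-$n$ offers a given cap $Q_n$, a subscription fee $\Pi_n$, an overage fee $\pi_n$, and a mechanism $\kappa_n$. As in [1], users have mean monthly demand $\bar d$ and forgo a fraction $\beta$ of any demand above the effective cap. Let $A_n$ be the expected demand above that cap. The **usage level** is $V_n=\bar d-\beta A_n>0$. The traditional mechanism $\mathtt T$ and the rollover mechanism $\mathtt R$ satisfy $V_{\mathtt R}>V_{\mathtt T}$ [1].

A user obtains utility $\theta_n\in\mathbb R$ per unit of data on network $n$. The model of [1] is the case $\theta_n=\rho_n\theta$, with constants $\rho_n$ and a scalar type $\theta$.

### 3.2 MNOs' Profits

MNO-$n$ has cost $c_n\ge0$ per unit of data. Its fees matter only through the **margin** $m_n=\Pi_n+\pi_n(1-\beta)A_n-c_nV_n$. As in [1], margins are nonnegative. A user's payoff from MNO-$n$ is

$$u_n=V_n(\theta_n-c_n)-m_n .\tag{1}$$

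Not subscribing is option $0$, with payoff $u_0=0$. MNO-$n$ earns $m_nD_n$, where $D_n$ is its market share.

**Assumption 1.** *The valuations $\theta_1,\dots,\theta_N$ are independent. Each has a log-concave density, and $0<\Pr(\theta_n>c_n)<1$.*

Uniform, normal, and Gumbel densities are log-concave, as are gamma densities with shape at least one. Different MNOs may have different families.

We call a market **smooth** if, in addition, each $\theta_n$ is a log-concave variable plus independent nondegenerate normal noise. Its densities are then positive, log-concave, and infinitely differentiable, and they decay exponentially together with their derivatives. We treat smooth markets first and then pass to the limit.

## 4 User Subscription in Stage III

Let $F_j$ and $f_j$ be the distribution function and density of $u_j$. On $u\ge0$, put

$$G=\prod_{j=1}^NF_j,\qquad r_j=f_j/F_j .$$

Let $r_0$ be the unit point mass at $u=0$. All integrals are over $u\ge0$, and sums over options include option $0$ unless restricted. For an MNO $j$ and distinct options $j,k,l$, define

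$$D_j=\int r_jG,\quad B_{jk}=\int r_jr_kG,\quad T_{jkl}=\int r_jr_kr_lG,\quad S_j=\sum_{k\ne j}B_{jk}.\tag{2}$$

Here $D_j$ is the market share. The symmetric quantities $B_{jk}$ and $T_{jkl}$ measure the users who are indifferent among two or three best options. We have $S_j=-\partial D_j/\partial m_j$, and we write $\mu_j=S_j/D_j$.

In a smooth market, also put $\ell_j=-f_j'/f_j$ and

$$a_{jk}=\int(\mu_j-\ell_j)\,r_jr_kG .\tag{3}$$

**Lemma 1 (Demand Structure).** *In a smooth market, let $j,k$ be distinct MNOs. Then:*

*(a) $S_j=\int\ell_jr_jG$, $\ a_{jk}\ge0$, and $a_{j0}\ge0$.*

*(b) $T_{jkl}\ge B_{jk}B_{jl}/D_j$ for every option $l\ne j,k$.*

*(c) $a_{jk}\le(\mu_j+\mu_k)B_{jk}-\sum_{l\ne j,k}T_{jkl}$.*

**Lemma 2 (Demand Response).** *In a smooth market, replace each $u_k$ by $u_k+\varepsilon w_k(u_k)$, where $w_k$ is affine and $w_0=0$. The derivatives at $\varepsilon=0$ satisfy*

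$$\dot D_j=\sum_{k\ne j}\int(w_j-w_k)\,r_jr_kG,\tag{4}$$

$$D_j\dot\mu_j=-w_j'S_j-\sum_{k\ne j}\int(\mu_j-\ell_j)(w_j-w_k)\,r_jr_kG.\tag{5}$$

Both lemmas are proved in Appendix A. By (5), $a_{jk}$ measures how strongly a price cut by $k$ pushes $j$ to follow. Lemma 1(c) says that this pressure is limited by the users whom $j$ and $k$ contest with third parties.

## 5 MNOs' Pricing Competition in Stage II

**Game 1 (Pricing).** Given $\boldsymbol V=(V_1,\dots,V_N)$, the MNOs simultaneously choose margins $m_n\ge0$ and earn $m_nD_n$.

### 5.1 Equilibrium Analysis

**Theorem 1 (Pricing Equilibrium; cf. [7], [8]).** *Under Assumption 1, Game 1 has exactly one Nash equilibrium, even among mixed strategies. It is pure, all margins and shares are positive, and*

$$\mu_n=1/m_n\quad\text{for every }n.\tag{6}$$

The proof is in Appendix B. Let $W_n(\boldsymbol V)$ be the equilibrium profit.

### 5.2 Impact of Time Flexibility

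The **exit ratio** of MNO-$n$ is

$$\chi_n(\boldsymbol V)=B_{n0}/S_n\in(0,1],\tag{7}$$

evaluated at the equilibrium. Among the subscribers lost after a small fee increase, it is the fraction who leave the market altogether.

**Theorem 2 (Profit Gain from Flexibility).** *Suppose Assumption 1 holds. For every $N$, every MNO $n$, all rival usage levels $\boldsymbol V_{-n}$, and all $0<v<v'$,*

$$\log\frac{W_n(v',\boldsymbol V_{-n})}{W_n(v,\boldsymbol V_{-n})}\ \ge\ \int_v^{v'}\chi_n(z,\boldsymbol V_{-n})\,\frac{dz}{z}\ >\ 0 .\tag{8}$$

A monopolist has $\chi_n=1$ and profit proportional to $V_n$, so the first inequality can be an equality.

The difficulty is that flexibility helps high-valuation users most. A rival that competes for those users may cut its price deeply. Other rivals may follow, and take away low-valuation users who gained little from the upgrade. Appendix C orders the rivals by the size of their cuts and shows that the three-way terms $T_{jkl}$ cancel the amplification along this order. The remaining losses are then offset one pair of options at a time.

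**Corollary 1 (Costless Quality).** *Replace $\theta_n$ by $q\theta_n$ with $q>1$, keeping all costs and usage levels fixed. If Assumption 1 holds before and after the change, then $W_n$ strictly increases.*

The proof is in Appendix D.

## 6 MNOs' Data Mechanism Selection in Stage I

**Game 2 (Mechanism Selection).** Each MNO chooses from its own finite menu of mechanisms with distinct usage levels, and earns $W_n(\boldsymbol V)$. The MNOs move in a fixed sequence of groups and observe all earlier choices.

This covers simultaneous and fully sequential adoption. A menu may be $\{\mathtt T,\mathtt R\}$, or it may contain several rollover periods.

**Theorem 3 (Universal Adoption).** *Under Assumption 1, each MNO's highest usage level is its unique best reply to every profile of rival mechanisms. For every order of moves, all MNOs choose their highest usage levels in every subgame perfect equilibrium.*

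The proof is in Appendix D.

Suppose that all MNOs have the menu $\{V_{\mathtt T},V_{\mathtt R}\}$. By (1), scaling all usage levels and margins by one factor leaves subscriptions unchanged. Relative to a market without rollover, the equilibrium therefore multiplies every profit and every user's payoff by $V_{\mathtt R}/V_{\mathtt T}$.

## 7 Impact of Correlated Valuations

**Theorem 4 (Correlation).**

*(a) Fix finite menus, costs, and a valuation law satisfying Assumption 1. Take any sequence of joint laws converging weakly to it, with uniformly bounded second moments. For all but finitely many of them, every subgame perfect equilibrium has all MNOs at their highest usage levels.*

*(b) For any $0<V_{\mathtt T}<V_{\mathtt R}$ and $\alpha>0$, there is a duopoly with a jointly log-concave density and $0<\operatorname{Corr}(\theta_1,\theta_2)<\alpha$ that satisfies Assumption 1 apart from independence. In it, MNO-1 earns strictly more in every pure pricing equilibrium at $(\mathtt T,\mathtt R)$ than in every pure pricing equilibrium at $(\mathtt R,\mathtt R)$. Both exist.*

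The proof is in Appendix D. Part (a) allows, for example, a common valuation factor with sufficiently small dispersion. Part (b) shows that no positive bound on the correlation coefficient works for all markets.

## 8 Conclusions and Future Work

Under Assumption 1, price competition never blocks time flexibility, whatever the number of MNOs, their asymmetries, or their order of moves. Within the log-concave class with costs inside the supports, a refusal of the kind found in [1] therefore requires dependence among a user's valuations.

We have not characterized which forms of dependence preserve the result. Like [1], we also leave out congestion, adoption costs, and differences in users' demand distributions.

## Appendix A: Demand

We use two standard facts. First, marginals and convolutions of log-concave functions are log-concave [11]. In particular $F_j$ is log-concave, so $r_j$ is nonincreasing, while $\ell_j$ is nondecreasing. Second, by *Chebyshev's inequality*, two monotone functions of a real random variable have nonnegative covariance if they move in the same direction, and nonpositive covariance otherwise.

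**Proof of Lemma 1.** Integrating $-\int f_j'\prod_{k\ne j}F_k$ by parts gives $\int\ell_jr_jG=S_j$. The boundary term is $B_{j0}$.

Hence $\mu_j-\ell_j$ is nonincreasing with mean zero under the probability density $r_jG/D_j$. Chebyshev's inequality under this density gives $a_{jk}\ge0$, and gives (b) for $l\ne0$. For option $0$, use $\ell_j(0)\le\mu_j$ and $r_k(0)\ge B_{jk}/D_j$.

For (c), integrate the derivative of $r_jr_kG=f_jf_k\prod_{l\ne j,k}F_l$. This gives

$$\int(\ell_j+\ell_k)\,r_jr_kG=\sum_{l\ne j,k}T_{jkl},$$

where the $l=0$ term comes from the boundary. So the right side of (c) equals $a_{jk}+a_{kj}$, and $a_{kj}\ge0$. ∎

**Proof of Lemma 2.** Let $P_j(u)$ be the probability that a user whose unperturbed payoff from $j$ is $u$ chooses $j$. Then $D_j$ is the integral of $f_jP_j$ over the real line. By Lemma 1(a), $S_j$ is the integral of $(1+\varepsilon w_j')^{-1}\ell_jf_jP_j$.

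By independence, $f_j\dot P_j=\sum_{k\ne j}(w_j-w_k)r_jr_kG$. The point mass $k=0$ accounts for the moving participation threshold. This gives (4), and (5) follows from $D_j\dot\mu_j=\dot S_j-\mu_j\dot D_j$. ∎

## Appendix B: Pricing Equilibrium

We allow the margin $\infty$, with zero share and zero profit, so that strategy sets are compact.

**Lemma 3.** *Fix $\boldsymbol V$. Suppose valuation laws with uniformly bounded second moments converge weakly to a law with a density on $\mathbb R^N$. Then the profit functions converge uniformly on $[0,\infty]^N$ to continuous limits. Every sequence of pricing equilibria has a subsequence that converges weakly to an equilibrium of the limit game, and the profits converge along it.*

**Proof.** Take margin vectors converging to $\boldsymbol m$. If $m_n<\infty$, the share of MNO-$n$ converges, because ties have probability zero in the limit. If $m_n=\infty$, its profit tends to zero, because the profit at margin $z$ is at most $V_n^2\,\mathbb E(\theta_n-c_n)^2/z$. By compactness, this gives continuity and uniform convergence. The equilibrium inequalities therefore pass to weak limits. ∎

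**Proof of Theorem 1.** Call $m_j\ge0$ *viable* if $\Pr(u_j>0)>0$. With positive probability, all of $j$'s rivals are valued below cost. So a viable margin has a positive share against any rival margins, and every best reply is positive and viable.

For viable $m_j,m_j'$, we claim that

$$\mu_j(\boldsymbol m')\ge\mu_j(\boldsymbol m)\quad\text{if}\quad m_j'-m_j\ge\max\{0,\ m_k'-m_k\}\ \text{ for all }k.\tag{9}$$

In a smooth market, put $\Delta_k=m_k'-m_k$ and $\Delta_0=0$. Along the segment from $\boldsymbol m$ to $\boldsymbol m'$, (5) gives $D_j\dot\mu_j=\sum_{k\neq j}a_{jk}(\Delta_j-\Delta_k)\ge0$.

In general, $D_j=\mathbb E[1-F_j(U)]$ and $S_j=\mathbb E f_j(U)$, where $U=\max_{k\ne j}u_k\ge0$. The bounded function $f_j$ is continuous at every nonnegative point except possibly the top of its support, where $U$ has no atom. So $D_j$ and $S_j$ are the limits of their values under vanishing normal noise, and (9) follows.

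By (9), log-profit is strictly concave in a positive viable margin. Profit is thus continuous and quasi-concave in the own margin, and the usual fixed-point theorem gives a pure equilibrium $\boldsymbol m^*$. It satisfies (6).

Now take any mixed equilibrium. By continuity, all points in its supports are best replies, hence positive and viable. Let $t$ be the maximum of $m_j-m_j^*$ over all MNOs and support points, attained at $m_j$. Suppose $t>0$. For every realization of the rival margins, (9) gives $\mu_j\ge1/m_j^*>1/m_j$. A small cut is then profitable, a contradiction. The same argument with the inequalities reversed excludes support points below $\boldsymbol m^*$. ∎

## Appendix C: Proof of Theorem 2

Take $n=1$, and assume until Section C.5 that the market is smooth. A dot denotes the derivative along equilibria with respect to $\log V_1$. We show that

$$\Omega:=\dot W_1/W_1\ \ge\ \chi_1 .$$

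The derivative exists by the implicit function theorem and Theorem 1. Indeed, multiply row $j$ of the Jacobian of the system $\mu_j-1/m_j=0$ by $D_j$. Its diagonal entry is then $\mu_jS_j+\sum_{k\ne j}a_{jk}$, and its other entries are $-a_{jk}$. So the Jacobian is strictly diagonally dominant.

### C.1 Linearization

At the point considered, choose the units of money and population so that $m_1=D_1=1$. The second choice multiplies $G$ by a constant, which preserves Lemmas 1 and 2. Then $\mu_1=S_1=1$.

Write $\mathbb E$ for the mean under $r_1G$, the payoff density of MNO-1's subscribers. For distinct $j,k\in J=\{0,2,\dots,N\}$, put

$$\eta_j=B_{1j},\quad T_{jk}=T_{1jk},\quad \bar u=\mathbb E u,\quad \bar u_j=\mathbb E[r_ju]/\eta_j,\quad \gamma=\mathbb E[(\ell_1-1)u].$$

Unrestricted sums below run over $J$, omitting repeated indices in $T$. Note that $\eta_0=\chi_1$, $\bar u_0=0$, and $\mathbb E\ell_1=1$. Lemma 1 and Chebyshev's inequality give

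$$\sum_j\eta_j=1,\quad T_{jk}\ge\eta_j\eta_k,\quad 0\le\bar u_j\le\bar u,\quad \gamma\ge0,\quad \mathbb E[r_jr_ku]\le T_{jk}\min\{\bar u_j,\bar u_k\}.\tag{10}$$

Integrating the derivative of $u\,r_1G$ gives $\mathbb E[\ell_1u]=1+\sum_j\eta_j\bar u_j$. Therefore

$$1-\gamma=\sum_j\eta_j(\bar u-\bar u_j),\qquad \gamma+\bar u\ge1.\tag{11}$$

Let $\delta_j=-\dot m_j$ be the price cut of rival $j$, let $\delta_0=0$, and let $\zeta=1-\dot m_1$. By (1), payoffs move at the rates $w_1(u)=u+\zeta$ and $w_j=\delta_j$. Define

$$t_j=\delta_j-\zeta,\qquad x_j=\bar u_j-t_j .$$

By (4), $\eta_jx_j$ is the net flow of users from option $j$ to MNO-1.

Since $\dot\mu_1=\zeta-1$, equation (5) gives $-\zeta=\sum_j\mathbb E[r_j(1-\ell_1)(u-t_j)]$. Also $\Omega=1-\zeta+\sum_j\eta_jx_j$. We obtain two expressions:

$$\Omega=1+\sum_j\eta_j(\bar u_j-\delta_j)=\sum_j\Omega_j,\qquad \Omega_j:=\eta_j+\mathbb E[r_j(2-\ell_1)(u-t_j)].\tag{12}$$

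Let $C=\{j:\delta_j>0\}$ be the set of rivals that cut prices. Order $C$ by nonincreasing $\delta_j$. The notation $l\prec k$ means that both lie in $C$ and $l$ comes first. In that case put $e_{lk}=\delta_l-\delta_k\ge0$.

For $k\in C$ we have $D_k\dot\mu_k=\mu_kS_k\delta_k$. Chebyshev's inequality under the weight $r_1r_kG$ gives

$$\int(\mu_k-\ell_k)(u-t_k)\,r_1r_kG\le a_{k1}x_k .$$

Substitute this into (5) and drop the nonpositive terms. With $x^+=\max\{x,0\}$, we get

$$\mu_kS_k\delta_k\le a_{k1}x_k^++\sum_{l\prec k}a_{kl}e_{lk}.\tag{13}$$

Thus the first member of $C$ has $x_k>0$. It has the largest $t_k$, so

$$t_j\le\bar u\quad\text{for all }j\in C.\tag{14}$$

**The case $\zeta<0$.** Here (14) gives $\delta_j\le\bar u$ for every rival. By (10)–(12),

$$\Omega\ge1+\sum_j\eta_j\bar u_j-(1-\eta_0)\bar u=\gamma+\eta_0\bar u\ge\eta_0(\gamma+\bar u)\ge\eta_0 .$$

From now on assume $\zeta\ge0$. Split $J$ into $P=\{j:x_j\ge0\}$ and $Z=\{j:x_j<0\}$. Then $0\in P$. For $k\in Z$ we have $\delta_k\ge t_k>\bar u_k\ge0$, so $Z\subseteq C$.

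### C.2 The Contribution of Each Option

**Lemma 4.** *We have $\Omega_0\ge\eta_0$. For $l\in P\setminus\{0\}$ and $k\in Z$,*

$$\Omega_l\ge\eta_lx_l+\sum_jT_{jl}(\bar u_l-\bar u_j)^+,\tag{15}$$

$$\Omega_k\ge\eta_k\sum_j\eta_j(\bar u-\bar u_j+\bar u_k-2t_k)+t_k\sum_jT_{jk}-\eta_k\mu_k\delta_k.\tag{16}$$

**Proof.** First, $\Omega_0=\eta_0+(\eta_0+a_{10})\zeta\ge\eta_0$.

For (15), write $u-t_l=(u-\bar u_l)+x_l$. Then

$$\Omega_l=\eta_l-\mathbb E[r_l\ell_1(u-\bar u_l)]+(\eta_l+a_{1l})x_l .$$

Integrating the derivative of $(u-\bar u_l)r_1r_lG$ gives

$$\eta_l-\mathbb E[r_l\ell_1(u-\bar u_l)]=\mathbb E[r_l\ell_l(u-\bar u_l)]+\sum_{j\ne l}\mathbb E[r_lr_j(\bar u_l-u)].$$

The first term on the right is nonnegative by Chebyshev's inequality. Bounding the others by (10), and using $a_{1l}x_l\ge0$, proves (15).

For (16), consider $\varphi(u)=(\ell_1(u)-1)u-\gamma$, which has mean zero. If $\varphi(u)>0$, then $\ell_1(u)>1$, so $\varphi$ stays positive to the right of $u$. Since $r_k$ is nonincreasing, subtracting its value at the sign change shows that $\mathbb E[r_k\varphi]\le0$. Hence

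$$\Omega_k=\eta_k(1+\bar u_k)-\mathbb E[r_k(\ell_1-1)u]-(\eta_k+a_{1k})t_k\ \ge\ \eta_k(1-\gamma+\bar u_k)-(\eta_k+a_{1k})t_k .$$

Lemma 1(c) gives $a_{1k}\le(1+\mu_k)\eta_k-\sum_jT_{jk}$. Now use $0<t_k\le\delta_k$ and (11). ∎

### C.3 The Spread of Price Cuts

For $k\in C$, put $X_k=\sum_{l\prec k}\eta_lx_l^+$. The next lemma bounds the last term of (16).

**Lemma 5.**

$$\sum_{k\in Z}\eta_k\mu_k\delta_k\le\sum_{k\in C}\eta_kx_k^+-\sum_{k\in Z}\eta_kX_k+\sum_{l\prec k}T_{kl}\Big[(x_l^+-x_k^+)^++\mathbf 1_{\{k\in Z\}}\,e_{lk}\Big].\tag{17}$$

*The last sum runs over all ordered pairs $l\prec k$.*

**Proof.** For $k\in C$, define $y_k$ by

$$S_k\delta_k=D_ky_k+\eta_kx_k^++\sum_{l\prec k}B_{kl}e_{lk}.\tag{18}$$

Multiply (18) by $\mu_k$ and compare with (13). Apply Lemma 1(c) to $a_{k1}$ and $a_{kl}$. In the bound for $a_{kl}$, keep only those third options that precede $k$. This gives

$$S_ky_k\le\Big(\eta_k-\sum_jT_{jk}\Big)x_k^++\sum_{l\prec k}\mu_lB_{kl}e_{lk}-\sum_{j\prec l\prec k}T_{jkl}(e_{jk}+e_{lk}).\tag{19}$$

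For $l\prec k$, use $e_{lk}\le\delta_l$, then (18) for $l$, and then Lemma 1(b):

$$\mu_lB_{kl}e_{lk}\le\frac{B_{kl}}{D_l}S_l\delta_l\le B_{kl}y_l+T_{kl}x_l^++\sum_{j\prec l}T_{jkl}e_{jl}.$$

Since $e_{jl}\le e_{jk}$, the last sum in (19) absorbs all the terms $T_{jkl}e_{jl}$. Also, by (10),

$$\sum_jT_{jk}\ge\sum_{l\prec k}T_{kl}+\eta_k\sum_{l\succ k}\eta_l .$$

Therefore

$$S_ky_k\le\eta_k\Big(1-\sum_{l\succ k}\eta_l\Big)x_k^++\sum_{l\prec k}\Big[B_{kl}y_l^++T_{kl}(x_l^+-x_k^+)^+\Big].$$

The right side is nonnegative, so we may replace $y_k$ by $y_k^+$ on the left. Sum over $k\in C$ and use $S_l\ge\eta_l+\sum_{k\succ l}B_{kl}$. The terms in $B$ cancel, leaving

$$\sum_{k\in C}\eta_ky_k^+\le\sum_{k\in C}\eta_kx_k^+-\sum_{k\in C}\eta_kX_k+\sum_{l\prec k}T_{kl}(x_l^+-x_k^+)^+.\tag{20}$$

Finally, let $k\in Z$, so that $x_k^+=0$. Multiply (18) by $\eta_k/D_k$ and apply Lemma 1(b):

$$\eta_k\mu_k\delta_k\le\eta_ky_k^++\sum_{l\prec k}T_{kl}e_{lk}.$$

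Summing over $Z$ and using (20) proves (17). ∎

**Lemma 6.** *For $k\in Z$, we have $\eta_k(2t_k-\bar u)\le X_k$.*

**Proof.** We may assume $2t_k>\bar u$. Let $K$ consist of $k$ and its predecessors. For $j\in K$ and $l\prec j$, (14) shows that both $x_j^+$ and $e_{lj}$ are at most $\bar u-t_k<t_k\le\delta_k$. Also $\delta_j\ge\delta_k$.

Lemma 1(c) and (10) give

$$a_{j1}\le\mu_j\eta_j+\eta_j^2,\qquad 0\le a_{jl}\le(\mu_j+\mu_l)B_{jl}-\eta_j\eta_l .$$

Sum (13) over $j\in K$, with all pairs below taken within $K$. The left side is at least

$$M:=\delta_k\Big[\sum_{j\in K}\mu_j\eta_j+\sum_{l\prec j}(\mu_j+\mu_l)B_{jl}\Big].$$

The right side is at most $M+\sum_{j\prec k}\eta_j^2x_j^+-\delta_k\sum_{l\prec j}\eta_j\eta_l$.

Since $x_k<0$, the rival $k$ is not first in $C$. Choose $i\prec k$ with the largest $\eta_i$. Then

$$\delta_k\eta_k\eta_i\le\sum_{j\prec k}\eta_j^2x_j^+\le\eta_iX_k .$$

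Divide by $\eta_i>0$, and use $2t_k-\bar u\le t_k\le\delta_k$. ∎

### C.4 Summation over Pairs

Add the bounds of Lemma 4 and apply Lemma 5. The terms $\eta_lx_l$ in (15) cover the first sum on the right of (17). What remains is

$$\Omega-\eta_0\ \ge\ \sum_{k\in Z}\eta_k\big[X_k-\eta_k(2t_k-\bar u)\big]+\sum_{\{k,l\}\subseteq J}\big(T_{kl}\,p_{kl}+\eta_k\eta_l\,q_{kl}\big).\tag{21}$$

The second sum runs over unordered pairs of distinct options, with the coefficients given below. The first sum is nonnegative by Lemma 6. Since $T_{kl}\ge\eta_k\eta_l$, it suffices to check that $p_{kl}\ge0$ and $p_{kl}+q_{kl}\ge0$ for each pair.

1. **Both options are in $P$.** Here $q_{kl}=0$. If $l\prec k$, then $p_{kl}=|\bar u_l-\bar u_k|-(x_l-x_k)^+$. This is nonnegative because $x_l-x_k=\bar u_l-\bar u_k-e_{lk}$. If one option is outside $C$, then $p_{kl}=|\bar u_l-\bar u_k|$.

2. **$k\in Z$, $l\in P$, and $l\prec k$.** Since $x_l+e_{lk}=\bar u_l-t_k$,
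$$p_{kl}=(\bar u_l-\bar u_k)^++t_k-x_l-e_{lk}\ge2t_k-\bar u_k\ge0 .$$
Also $q_{kl}=\bar u-\bar u_l+\bar u_k-2t_k$. So $p_{kl}+q_{kl}\ge\bar u-\bar u_l\ge0$.

3. **$k\in Z$, $l\in P$, and $l$ does not precede $k$.** This includes $l=0$. Here $p_{kl}=(\bar u_l-\bar u_k)^++t_k\ge0$, and $q_{kl}$ is as in case 2. So $p_{kl}+q_{kl}\ge\bar u-t_k\ge0$ by (14).

4. **Both options are in $Z$, with $l\prec k$.** Here $p_{kl}=t_k+t_l-e_{lk}=2t_k\ge0$ and $q_{kl}=2(\bar u-t_k-t_l)$. Their sum is $2(\bar u-t_l)\ge0$ by (14).

Thus $\Omega\ge\eta_0=\chi_1$. Integrating over $\log V_1$ proves (8) for smooth markets.

### C.5 General Log-Concave Densities

Add independent normal noise to each valuation, and let its variance tend to zero. By Lemma 3 and Theorem 1, equilibrium margins, shares, and profits converge for each $\boldsymbol V$.

The exit ratio is

$$\chi_1=m_1f_1(0)\prod_{k=2}^NF_k(0)\Big/D_1 .$$

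It also converges. Indeed, at the limiting equilibrium, $0$ lies in the interior of the support of $u_1$, where the smoothed densities converge locally uniformly. Since $\chi_1\le1$, dominated convergence gives the first inequality of (8). Every factor of $\chi_1$ is positive under Assumption 1, which gives the second. ∎

## Appendix D: Remaining Proofs

**Proof of Corollary 1.** Take $n=1$. Since $V_1(q\theta_1-c_1)=qV_1(\theta_1-c_1/q)$, the change combines a higher usage level with a weakly lower cost. By Theorem 2, it remains to show that a cost cut does not lower profit. This is the additive case treated in [8], and we include the short argument.

In a smooth market, raise MNO-1's surplus at unit rate, and put $\delta_j=\mathbf 1_{\{j=1\}}-\dot m_j$ and $\delta_0=0$. By (5),

$$\mu_jS_j\big(\delta_j-\mathbf 1_{\{j=1\}}\big)=\sum_{k\ne j}a_{jk}(\delta_k-\delta_j).$$

Considering the largest $\delta_j$ shows that all $\delta_j\le1$. Then (4) and (6) give $\dot W_1=m_1\sum_{k\ne1}B_{1k}(1-\delta_k)\ge0$. Lemma 3 extends this monotonicity to the general case. ∎

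**Proof of Theorem 3.** The first claim follows from Theorem 2. It implies that the last group chooses its highest usage levels after every history. The preceding group therefore cannot influence later choices, and does the same. Backward induction completes the proof. ∎

**Proof of Theorem 4.** (a) There are finitely many mechanism profiles. At each of them, Lemma 3 and Theorem 1 show that the profits in all pricing equilibria converge to $W_n(\boldsymbol V)$. The finitely many strict inequalities from Theorem 2 thus eventually hold for every selection of pricing equilibria. The proof of Theorem 3 then applies.

(b) Normalize $V_{\mathtt R}=1$, write $V_{\mathtt T}=v<1$, and set $c_1=c_2=0$. Let $Y,Y'$ be independent and uniform on $[0,1]$, and put

$$\theta_1=1+Y+\sigma Y',\qquad\theta_2=1+3\sigma+Y .$$

This law is uniform on a parallelogram. Its correlation $(1+\sigma^2)^{-1/2}$ is below $\alpha$ for large $\sigma$.

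*At $(\mathtt R,\mathtt R)$, MNO-1 earns zero in every pure equilibrium.* We have

$$D_2=\Pr(Y\ge m_2-1-3\sigma)\,\Pr(\sigma Y'\le3\sigma+m_1-m_2).$$

MNO-2 can serve everyone at margin $2\sigma$, so $D_2>0$ in equilibrium. If $D_1>0$, then the second factor is below one. In that case $m_2>2\sigma$, and a cut raises $\log D_2$ at rate at least $1/\sigma>1/m_2$. The cut would be profitable, so $D_1=0$.

*At $(\mathtt T,\mathtt R)$, MNO-1 earns a positive profit in every pure equilibrium.* The minimum of $\theta_2-v\theta_1$ is $z=1+3\sigma-v(1+\sigma)>0$. If $m_2>z$, a small positive margin gives MNO-1 a positive profit. If $m_2\le z$, then MNO-2 earns at most $z$. But for small $\varepsilon>0$, the margin $z+\varepsilon$ loses a mass of at most $\varepsilon^2/(2v(1-v)\sigma)$ users, and so earns more than $z$. Hence $m_2>z$ in equilibrium.

Now add independent normal noise of small variance to both valuations. The joint density is log-concave and positive everywhere, and the correlation stays in $(0,\alpha)$. By [11], the marginal densities are log-concave and each share is log-concave in the own margin. So pure pricing equilibria exist, as in Appendix B.

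By Lemma 3, as the variance vanishes, MNO-1's profits in pure equilibria tend to zero at $(\mathtt R,\mathtt R)$ and stay bounded away from zero at $(\mathtt T,\mathtt R)$. Any sufficiently small variance gives the required market. ∎
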